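# A short proof of the distributed 2-approximation for covering uncrossable set-families

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nutov and Sadeh showed that a minimum cost edge-cover of an uncrossable set-family can be approximated within ratio 2 in a network with $n$ nodes and diameter $D$, provided that $O(n)$ messages of shared information let each node compute the minimal uncovered sets. Their algorithm uses $O(n^2\log D)$ messages, and $O(nD)$ synchronous or $O(nD\log D)$ asynchronous rounds. Its ratio is quoted from the centralized primal-dual analysis, which counts edges along a laminar family of witness sets.

We give a short proof of the whole theorem, ratio included, in which the only quoted result is leader election. No laminar family is constructed. A single induction shows that an inclusion minimal cover has average degree less than 2 on any non-empty node set that meets all members of the family. The proof gives $O(nD)$ rounds and $O(n^2)$ messages in both models. Messages have $O(\log n)$ bits when the costs are polynomially bounded non-negative integers. Non-negative real costs are allowed if a message may carry a real number.

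## 1 Introduction

### 1.1 Problem considered and results

The communication network is a connected simple graph $G=(V,E)$ with $n$ nodes and diameter $D$. Nodes have distinct IDs of $O(\log n)$ bits, and each node knows its incident edges and their costs. A message has $O(\log n)$ bits. In the synchronous model, a round allows one message in each direction of every edge. In the asynchronous model, rounds measure time in units of the largest message delay.

Our algorithm communicates through one operation. In a *minimum operation*, every node offers a value that fits in a message, possibly $\infty$, and all nodes learn the smallest offer. The following fact is standard, and its proof is included in Section 3.

**Proposition 1.1** *In both models, after a preprocessing that takes $O(nD)$ rounds and $O(n^2)$ messages, each node knows the IDs of its neighbors, and each minimum operation takes $O(D)$ rounds and $O(n)$ messages.*

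An edge *covers* a set $S\subseteq V$ if exactly one of its ends lies in $S$. We write $d_J(S)$ for the number of edges of $J$ that cover $S$, and $d_J(v)$ for $d_J(\{v\})$. For a function $w$ on edges, $w(J)=\sum_{e\in J}w(e)$.

**Definition 1.1** *Let $\mathcal F$ be a family of subsets of $V$.*

- *$\mathcal F$ is* uncrossable *if for all $A,B\in\mathcal F$, at least one of the pairs $\{A\cap B,\,A\cup B\}$ and $\{A-B,\,B-A\}$ is contained in $\mathcal F$.*
- *The* residual family *of an edge set $J$ is $\mathcal F_J=\{S\in\mathcal F: d_J(S)=0\}$. If it is empty, $J$ is a* cover *of $\mathcal F$.*
- *The* cores *of $\mathcal F$ are its inclusion minimal members.*

**Set-Family Edge-Cover**
*Instance:* The graph $G$, costs $c(e)\ge 0$ for $e\in E$, and a family $\mathcal F$ that is covered by $E$.
*Objective:* Find a cover $I\subseteq E$ of $\mathcal F$ that minimizes $c(I)$.

The family is accessed as in Nutov and Sadeh [12].

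**Assumption 1:**
There is a set of $O(n)$ messages, each initially held by at least one node, from which any node can compute the cores of $\mathcal F_J$ for any given $J\subseteq E$ without communication.

A convention on how numbers fit in messages is also needed, and [12] leaves it implicit. We treat both usual conventions.

**Assumption 2:**
Either the costs are integers bounded by a polynomial in $n$, or they are real and a message may additionally carry one real number.

**Theorem 1.2** *Under Assumptions 1 and 2,* Set-Family Edge-Cover *with uncrossable $\mathcal F$ has a deterministic distributed 2-approximation algorithm that takes $O(nD)$ rounds and $O(n^2)$ messages, in the synchronous as well as in the asynchronous model.*

This contains the main theorem of [12], which is also numbered 1.2 there. Table 1 compares the bounds. The factors $\log D$ disappear simply because we compute minima by convergecast.

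| | Ratio | Synchronous rounds | Asynchronous rounds | Messages |
|---|---|---|---|---|
| [12] | 2 | $O(nD)$ | $O(nD\log D)$ | $O(n^2\log D)$ |
| Theorem 1.2 | 2 | $O(nD)$ | $O(nD)$ | $O(n^2)$ |

Table 1: Bounds for covering an uncrossable family under Assumptions 1 and 2.

The difficult part of Theorem 1.2 is the ratio. It rests on the fact that the cores have average degree at most 2 in an inclusion minimal cover. Our main simplification is to prove this for an arbitrary set of nodes that meets all members of the family, in a form suited to induction.

**Theorem 1.3** *Let $I$ be an inclusion minimal cover of an uncrossable family $\mathcal F$, with parallel edges allowed. If a non-empty node set $T$ meets every member of $\mathcal F$, then*
$$\sum_{v\in T}\max\{d_I(v)-1,\,0\}<|T| .$$
*In particular, $\sum_{v\in T}d_I(v)<2|T|$.*

Theorem 1.3 is proved in Section 2, and Theorem 1.2 is deduced from it in Section 3.

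### 1.2 Related work

The centralized 2-approximation algorithm is due to Williamson, Goemans, Mihail, and Vazirani [14]; see also [8]. Its analysis assigns to each edge of a minimal cover a *witness*, that is, a member of $\mathcal F$ covered by this edge only. The witnesses are uncrossed into a laminar family, and degrees are then counted in the tree of that family.

The closest proof to ours is that of Nutov [10, Lemmas 6–8], which applies to the wider class of semi-uncrossable families. It obtains a laminar witness family from an extremal choice and a check of four configurations. It then runs an induction on the cores, the cover and the laminar family together, starting from a minimal witness. Nutov and Koren [11] do the counting by a short token argument, again on the tree of a laminar witness family. Garg and Kumar [7] give a different analysis, which counts on the laminar family of all cores that arise during the run.

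Lemma 2.1 below collects standard uncrossing facts that go back to [14], and the idea of removing the edge of a minimal witness appears in [10]. What we add is the induction statement of Theorem 1.3. It lets us work with the family of *all* witnesses, which is itself uncrossable. The elementary fact that no member splits a core then supplies a leaf to remove. Thus we do not select witnesses, make them laminar, or count on their tree.

Apart from rounding, the algorithm in Section 3 is that of [14]. Its distributed organization is that of [12]: every node stores the chosen edges, each iteration needs one global minimum, and the deletion phase is local. We account for costs in the local ratio style [2, 3] (see also [4]), which needs no linear program. With exact arithmetic, an iteration may double the denominators of the residual costs, and these need not remain half-integral [7]. We keep the numbers short by scaling the costs by $n$ and rounding down.

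For more restricted families, algorithms whose round complexity depends on finer parameters are known. See [9] for Steiner Forest and [5] for proper families.

## 2 Proof of Theorem 1.3

**Lemma 2.1** *Let $\mathcal F$ be uncrossable.*

*(i) If $C$ is a core of $\mathcal F$ and $S\in\mathcal F$, then $C\subseteq S$ or $C\cap S=\emptyset$. In particular, distinct cores are disjoint.*

*(ii) If $d_J(S)\ge k$ for all $S\in\mathcal F$, then $\{S\in\mathcal F:d_J(S)=k\}$ is uncrossable. In particular, taking $k=0$, every residual family of $\mathcal F$ is uncrossable.*

**Proof:** (i) One of $C\cap S$ and $C-S$ belongs to $\mathcal F$, and by the minimality of $C$ it equals $C$.

(ii) Let $A,B\in\mathcal F$ with $d_J(A)=d_J(B)=k$. Let $\{X,Y\}$ be one of the pairs $\{A\cap B,A\cup B\}$, $\{A-B,B-A\}$ that lies in $\mathcal F$. No edge covers more sets among $X,Y$ than among $A,B$, so $d_J(X)+d_J(Y)\le 2k$. Both terms are at least $k$, hence both equal $k$. □

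We prove Theorem 1.3 by induction on $|I|$. Denote the sum to be bounded by $x(I,T)$. If $I=\emptyset$ then $x(I,T)=0<|T|$, so assume that $I\neq\emptyset$. Let
$$\mathcal W=\{S\in\mathcal F: d_I(S)=1\}.$$
This family is uncrossable by Lemma 2.1(ii). Since $I$ is minimal, each of its edges covers a member of $\mathcal W$.

Take a core $A$ of $\mathcal W$, and let $e=uh$ be the edge of $I$ that covers it, with $u\in A$. By Lemma 2.1(i), an edge with both ends in $A$ covers no member of $\mathcal W$, so it is not in $I$. Therefore
$$e \text{ is the only edge of } I \text{ with an end in } A. \tag{1}$$

Now remove $e$, and replace the nodes of $T\cap A$ by $h$:
$$\mathcal F'=\mathcal W_{\{e\}},\qquad I'=I-\{e\},\qquad T'=(T-A)\cup\{h\}.$$
The family $\mathcal F'$ is uncrossable by Lemma 2.1(ii). Each of its members is covered by exactly one edge of $I'$, and each edge of $I'$ covers one of its members. So $I'$ is a minimal cover of $\mathcal F'$.

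Moreover, $T'$ meets every $S\in\mathcal F'$. Indeed, if $S$ misses $T-A$ then it meets $A$, and so it contains $A$ by Lemma 2.1(i). Thus $u\in S$, and as $e$ does not cover $S$, also $h\in S$. The induction hypothesis now gives $x(I',T')<|T'|$.

By (1), the nodes of $A$ contribute nothing to $x(I,T)$. Outside $A$, removing $e$ changes only the degree of $h$. Since $T$ meets $A$, we obtain:

- If $h\notin T$, then $x(I,T)\le x(I',T')<|T'|\le|T|$.
- If $h\in T$, then $x(I,T)\le x(I',T')+1<|T'|+1\le|T|$.

This proves Theorem 1.3. □

**Corollary 2.2** *Let $I$ be an inclusion minimal cover of a non-empty uncrossable family $\mathcal F$, and let $\mathcal C$ be the set of cores of $\mathcal F$. Then $\sum_{C\in\mathcal C}d_I(C)<2|\mathcal C|$.*

**Proof:** By Lemma 2.1(i), the cores are disjoint and no member of $\mathcal F$ splits a core. So we may shrink each core to a single node: $\mathcal F$ remains uncrossable, and every edge covers the same members as before. Every member contains a core, so Theorem 1.3 applies with $T$ being the set of shrunken cores. □

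## 3 Proof of Theorem 1.2

We first establish the communication primitive. It uses the one result that we quote, due to Awerbuch [1] and corrected by Faloutsos and Molle [6]:

> In a connected asynchronous network with distinct IDs, a spanning tree can be built and a leader elected deterministically in $O(n)$ rounds, using $O(|E|+n\log n)$ messages of $O(\log n)$ bits.

**Proof of Proposition 1.1:** Elect a leader, and let it grow a BFS tree layer by layer in the usual way [13]. On a signal sent down the current tree, each node of the last layer sends an invitation with its ID to all its neighbors. A node outside the tree accepts the first invitation it receives, and all other invitations are declined. Completion is reported up the tree, and the leader stops when no node has joined.

There are at most $D+1$ such steps, each with $O(D)$ rounds and $O(n)$ messages on the tree. Over all steps, each edge carries two invitations and two replies. The total is $O(n+D^2)=O(nD)$ rounds and $O(|E|+n\log n+nD)=O(n^2)$ messages.

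In a minimum operation, each node waits for a value from every child, and passes the smallest of these values and its own offer to its parent. The leader sends the result back down. This takes at most $2D$ rounds and $2(n-1)$ messages. A node enters the next operation only after receiving this result, so no clock is needed. □

We now describe the algorithm. It is written for integer costs; for real costs, omit the rounding.

**Phase 1.** Start with $J=\emptyset$ and residual costs $r=n\cdot c$. For $i=1,2,\ldots$, as long as $\mathcal F_J$ has a core, do the following.

1. For each $e\in E$, let $t_i(e)$ be the number of cores of $\mathcal F_J$ that $e$ covers.
2. Among the edges with $t_i(e)>0$, let $e_i$ minimize $\lfloor r(e)/t_i(e)\rfloor$, with ties broken by IDs. Let $\varepsilon_i$ be the minimum value.
3. Replace $r$ by $r-\varepsilon_i t_i$, and add $e_i$ to $J$.

**Phase 2.** Let $e_1,\ldots,e_q$ be the chosen edges, and set $I=J$. For $j=q,\ldots,1$, remove $e_j$ from $I$ if the remaining edges still cover $\mathcal F$. Output $I$.

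Step 2 always has a candidate because $E$ covers $\mathcal F$. The edge $e_i$ covers a set that no earlier edge covers, so it joins two components of $(V,J)$. Hence $q<n$, and the output is a cover of $\mathcal F$.

The choice of $\varepsilon_i$ keeps $r$ non-negative. By Lemma 2.1 the cores of $\mathcal F_J$ are disjoint, so $t_i\le2$. After Step 3 we therefore have $r(e_i)\le 1$ for integer costs, and $r(e_i)=0$ for real costs. Residual costs never increase, so these bounds also hold at the end.

**Claim 3.1** *If $I$ is the output and $I^*$ is any cover of $\mathcal F$, then $c(I)\le 2c(I^*)$.*

**Proof:** Fix an iteration $i$. Let $J=\{e_1,\ldots,e_{i-1}\}$, and let $\mathcal C$ be the set of cores of the uncrossable family $\mathcal F_J$.

The set $I-J$ covers $\mathcal F_J$, and it is a minimal cover. Indeed, when Phase 2 examined an edge $e\in I-J$, all of $I\cup J$ was still present. So $e$ was kept because of a member of $\mathcal F$ that no other edge of $I\cup J$ covers, and this member lies in $\mathcal F_J$.

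The edges of $J$ cover no set in $\mathcal C$, while $I^*$ covers all of them. Corollary 2.2 thus gives
$$t_i(I)=\sum_{C\in\mathcal C}d_{I-J}(C)\le 2|\mathcal C|\le 2\,t_i(I^*).$$
The final residual costs satisfy $r\ge0$ and $n\cdot c=r+\sum_i\varepsilon_it_i$. Consequently,
$$n\,c(I)-r(I)=\sum_i\varepsilon_i\,t_i(I)\le 2\sum_i\varepsilon_i\,t_i(I^*)\le 2n\,c(I^*).$$
For real costs $r(I)=0$, and we are done. For integer costs $r(I)\le q<n$, so $c(I)<2c(I^*)+1$, and the claim follows by integrality. □

It remains to run the algorithm in the network. After the preprocessing, all nodes learn the messages of Assumption 1 and all the IDs, and hence $n$. This takes $O(n)$ minimum operations, in each of which a node offers its smallest item not yet announced. They stop when the result is $\infty$.

During Phase 1, every node stores the list $J$ and the residual costs of its own edges. By Assumption 1 it can test for termination and carry out Step 1 for these edges locally. Step 2 is one minimum operation, in which each node offers its best value together with the IDs of the ends of the corresponding edge. For integer costs the value is an integer between $0$ and $n\max_e c(e)$, so the offer fits in a message under either alternative of Assumption 2. All nodes then know $e_i$ and $\varepsilon_i$, and Step 3 is local.

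Phase 2 needs no communication, since an edge set covers $\mathcal F$ exactly when its residual family has no core.

Altogether there are $O(n)$ minimum operations. By Proposition 1.1, the algorithm takes $O(nD)$ rounds and $O(n^2)$ messages in both models. Together with Claim 3.1, this proves Theorem 1.2. □
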